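# An energy proof of stability under small identification errors for a backstepping regulator of linear parabolic systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the closed-loop stability theorem of Deutscher and Zimmer for their data-driven regulator. The plant is a one-dimensional reaction-diffusion equation with constant coefficients and Robin boundary conditions. The theorem states that a backstepping regulator which assigns a stable target system to the identified model also stabilizes the true plant, if the four parameter errors are small enough. In the proof all errors are collected in one linear functional, after which a single Lyapunov estimate suffices. This also yields an explicit, design-dependent error bound for every decay rate below the designed one. In addition, robust output regulation is proved in a few lines, under the original assumptions of an exact internal model and a strongly asymptotically stable closed loop. An example shows that the error bound cannot be independent of the design.

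*Key words:* Parabolic systems, backstepping, output regulation, robustness, Lyapunov functionals.

## 1 Introduction

A regulator computed from identified parameters acts on a plant for which it was not designed, so closed-loop stability requires a separate argument. Deutscher and Zimmer [4] treat this question for a boundary controlled parabolic PDE. They estimate its parameters by Hankel-DMD and insert the estimates in the backstepping design of [1–3]. Their main closed-loop result [4, Th. 11] is exponential stability for small identification errors. Its proof passes to an adjoint operator to remove a nonlocal boundary condition. It then uses Riesz spectral theory, the continuity of Sturm-Liouville eigenvalues, three successive unbounded perturbation steps, a cascade result from earlier work and a final bounded perturbation. No other proof is known to the author. For robust output regulation [4, Th. 12] the reader is referred to earlier work. Results of that type are usually obtained from regulator or Sylvester equations (see, e.g., [10,14]).

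In this paper both theorems are proved under their original hypotheses. The stability proof rests on two observations. First, the errors in the diffusion and reaction coefficients produce no integral term in the target system. Second, the weak form of the target system contains all errors in one *residual functional*, and the same functional is the only perturbation of the decoupled internal model. Hence, one estimate replaces all perturbation steps, and no spectral or perturbation theory of unbounded operators is needed. The only non-elementary results quoted are the textbook generation theorem for bilinear forms and the unique solvability of the kernel equations that define the regulator. Neither concerns stability. The identification enters the two theorems only through its outcome and is not reconsidered.

The tools themselves are known. Lyapunov estimates for perturbed target systems are used in [7] for parameter errors in the Stefan problem and in [8] for approximate kernels. The functional below is of the *forwarding* type (see [12], and [11,16] for PDEs). Treating boundary conditions as terms of a form is classical (see [6,13]). The regulation proof carries the finite-dimensional *error-space approach* (see [5, Ch. 7]) over to the PDE. The contribution lies in combining these tools with the two observations above.

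Section 2 recalls the setting, and Section 3 shows that solutions exist and are smooth. The stability theorem is proved in Section 4 and robust output regulation in Section 5. The example in Section 6 clarifies in which sense the errors have to be small.

*Notation.* All spaces are real. Dots and primes denote derivatives w.r.t. $t$ and $z$, and $|\cdot|$ is the Euclidean or the induced matrix norm. The inner product and norm of $L_2=L_2(0,1)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, while $\|v\|_1^2=\|v\|^2+\|v'\|^2$. Linear functionals and operators act componentwise on vector-valued functions. Integrating $v^2(z)\le v^2(\zeta)+2\|v\|\|v'\|$ over $\zeta$ gives

$$\max_{z\in[0,1]}v^2(z)\le\|v\|^2+2\|v\|\|v'\|\le2\|v\|_1^2,\qquad v\in H^1. \tag{1}$$

## 2 Problem formulation

The plant of [4] reads

$$
\begin{aligned}
\dot x&=(\rho+\Delta\rho(z))x''+(a+\Delta a(z))x+g_1^\top(z)d\\
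x'(0)&=(q_0+\Delta q_0)x(0)+g_2^\top d\\
x'(1)&=(q_1+\Delta q_1)x(1)+u+g_3^\top d\\
y&=x(z_0)+g_4^\top d
\end{aligned}\tag{2}
$$

for $z\in(0,1)$ and $t>0$. Here $z_0\in(0,1)$, $\rho>0$, $\Delta\rho,\Delta a\in C[0,1]$, $\rho+\Delta\rho>0$ on $[0,1]$, and $g_1$ is piecewise continuous. The disturbance $d$ and the reference $r$ are outputs of the *signal model*

$$\dot\omega=\tilde S\omega,\qquad d=P_d\omega,\qquad r=p_r^\top\omega, \tag{3}$$

whose eigenvalues lie on the imaginary axis. With the tracking error $e_y=y-r$, the *regulator* is

$$\dot\varpi=S\varpi+b_ye_y,\qquad u=-k_\varpi^\top\varpi-k_1x(1)-\langle k_x,x\rangle. \tag{4}$$

The matrix $S\in\mathbb R^{n\times n}$, called $\tilde S_{\min}$ in [4], is the cyclic part of $\tilde S$. Thus its characteristic polynomial $\chi$ is the minimal polynomial of $\tilde S$. As in [4], this presupposes that the eigenvalues of the signal model are known exactly. The pair $(S,b_y)$ is controllable.

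Setting $\omega=0$ gives the *unforced closed-loop system*. If $\Delta\rho$, $\Delta a$, $\Delta q_0$ and $\Delta q_1$ vanish as well, it is called the *nominal closed-loop system*. The gains are computed from estimates $\hat\rho>0$, $\hat a$, $\hat q_0$, $\hat q_1$, which have the errors

$$\Delta\hat\rho=\rho-\hat\rho,\qquad\Delta\hat a=a-\hat a,\qquad\Delta\hat q_i=q_i-\hat q_i,\quad i=0,1.$$

Let $\varepsilon$ be the largest of their absolute values. It has to be shown that the nominal closed-loop system is exponentially stable for small $\varepsilon$, and that $e_y(t)\to0$ for all non-destabilizing uncertainties.

## 3 Closed-loop well-posedness

The following *generation theorem* is used (see [13, Sec. 1.4] or [6, Chs. VI, IX]; the real case follows by complexification). Let $V$ and $H$ be Hilbert spaces with $V$ densely and continuously embedded in $H$. Let $\mathfrak a$ be a bounded bilinear form on $V$ such that $\mathfrak a(X,X)\ge c\|X\|_V^2-C\|X\|_H^2$ for some $c,C>0$. For $X\in V$ and $f\in H$, put $\mathcal AX=f$ whenever $\mathfrak a(X,Y)=-(f,Y)_H$ for all $Y\in V$. Then $\mathcal A$ generates an analytic $C_0$-semigroup on $H$. In particular, its orbits are the unique solutions of $\dot X=\mathcal AX$ and lie in $C^\infty((0,\infty);D(\mathcal A))$.

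**Lemma 1 (Smooth solutions).** *Let $k_\varpi\in\mathbb R^n$, $k_1\in\mathbb R$ and $k_x\in L_2$ be arbitrary, and put $\xi=\operatorname{col}(\omega,\varpi)\in\mathbb R^N$. For every initial value in $\mathbb R^N\times L_2$, the system (2)–(4) has a unique solution*

$$X=(\xi,x)\in C([0,\infty);\mathbb R^N\times L_2)\cap C^\infty((0,\infty);\mathbb R^N\times H^2).$$

**PROOF.** With $\varrho=\rho+\Delta\rho$ the system has the form

$$\dot\xi=LX,\qquad\dot x=\varrho x''+GX,\qquad x'(i)=\ell_iX,\quad i=0,1,$$

where $L$, $G$, $\ell_i$ are bounded linear maps from $V=\mathbb R^N\times H^1$ to $\mathbb R^N$, $L_2$, $\mathbb R$, respectively. Write $Y=(\nu,v)$, endow $H=\mathbb R^N\times L_2$ with the equivalent inner product $(X,Y)_H=\xi^\top\nu+\langle x,v/\varrho\rangle$, and set

$$\mathfrak a(X,Y)=\langle x',v'\rangle+v(0)\ell_0X-v(1)\ell_1X-\langle GX,v/\varrho\rangle-\nu^\top LX.$$

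By (1) this form is bounded on $V$, and for $Y=X$ its last four terms are $O(\|X\|_V^{3/2}\|X\|_H^{1/2})$. Young's inequality gives the required lower bound. Testing first with $v\in C_c^\infty(0,1)$ and then with all $v\in H^1$ shows that $\mathcal AX=(LX,\varrho x''+GX)$, with the domain given by $x\in H^2$ and $x'(i)=\ell_iX$. Its graph norm controls $\|X\|_V$ and hence $\|x''\|$. The generation theorem now gives the claim. $\Box$

## 4 Nominal regulator design

### 4.1 Feedback gains

The design of [4] is as follows. Choose $\mu_c>0$ and put $\lambda=(\hat a+\mu_c)/\hat\rho$. Let $k$ be the unique $C^2$-solution (see [15]) of the *kernel equations*

$$k_{zz}-k_{\zeta\zeta}=\lambda k,\qquad k_\zeta(z,0)=\hat q_0k(z,0),\qquad k(z,z)=\hat q_0-\tfrac\lambda2z \tag{5}$$

on $0\le\zeta\le z\le1$. The *backstepping* and *decoupling transformations* are

$$w=\mathcal T[x]=x-\int_0^zk(z,\zeta)x(\zeta)\,\mathrm d\zeta,\qquad e=\varpi-\langle\tilde q,w\rangle. \tag{6}$$

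With $K=\max|k|$, the $j$-th power of the integral operator in (6) has norm at most $K^j/j!$, both in $L_2$ and in $C[0,1]$. Hence $\mathcal T$ and $\mathcal T^{-1}$ have norm at most $\exp K$ in both spaces.

The function $\tilde q\in(H^1)^n$ solves the *decoupling equations* $S\tilde q-\hat\rho\tilde q''+\mu_c\tilde q=-b_y\tilde c$, $\tilde q'(0)=\tilde q'(1)=0$, where $\tilde c$ is the distribution $v\mapsto\mathcal T^{-1}[v](z_0)$. This means

$$(S+\mu_cI)\langle\tilde q,v\rangle+\hat\rho\langle\tilde q',v'\rangle=-b_y\mathcal T^{-1}[v](z_0),\qquad v\in H^1. \tag{7}$$

Formulas for $k$ and $\tilde q$ are given in the Appendix. The gain $k_\varpi$ determines the matrix

$$F=S+bk_\varpi^\top,\qquad b=\hat\rho\tilde q(1).$$

The other gains are $k_1=\hat q_1-k(1,1)$ and $k_x=-k_z(1,\cdot)-k_\varpi^\top\mathcal T^*[\tilde q]$, where $\mathcal T^*$ is the $L_2$-adjoint. Thus the feedback in (4) equals

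$$u=-k_\varpi^\top e-(\hat q_1-k(1,1))x(1)+\langle k_z(1,\cdot),x\rangle. \tag{8}$$

### 4.2 Target system

The next lemma is the usual backstepping calculation (cf. [9]), stated without reference to any plant.

**Lemma 2 (Backstepping identity).** *For $x\in H^2$ and $w=\mathcal T[x]$ one has $w(0)=x(0)$, $w'(0)=x'(0)-\hat q_0x(0)$ and*

$$\mathcal T[x'']=w''-\lambda w+k(\cdot,0)w'(0). \tag{9}$$

**PROOF.** Differentiating (6) twice, and integrating by parts twice in $\mathcal T[x'']$, gives

$$
\begin{aligned}
w'&=x'-k(z,z)x-\textstyle\int_0^zk_zx\,\mathrm d\zeta\\
w''&=x''-k(z,z)x'+\big(\tfrac\lambda2-k_z(z,z)\big)x-\textstyle\int_0^zk_{zz}x\,\mathrm d\zeta\\
\mathcal T[x'']&=x''-k(z,z)x'+k_\zeta(z,z)x-\textstyle\int_0^zk_{\zeta\zeta}x\,\mathrm d\zeta+k(z,0)x'(0)-k_\zeta(z,0)x(0).
\end{aligned}
$$

The values at $z=0$ follow from (6) and the first line. For (9), subtract the second line from the third and use (5), which implies $k_z(z,z)+k_\zeta(z,z)=-\lambda/2$. $\Box$

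Consider a solution of the nominal closed-loop system at a time $t>0$. Lemma 1 justifies all differentiations below. Apply $\mathcal T$ to $\dot x=\rho x''+ax$ and use (8), (9) and $\hat\rho\lambda-\hat a=\mu_c$. This gives the *target system*

$$
\begin{aligned}
\dot w&=\rho w''-\mu_cw+(\Delta\hat a-\lambda\Delta\hat\rho)w+\rho k(\cdot,0)w'(0)\\
w'(0)&=\Delta\hat q_0w(0),\qquad w'(1)=-k_\varpi^\top e+\Delta\hat q_1x(1).
\end{aligned}\tag{10}
$$

Multiplication by $v\in H^1$ and one integration by parts yield

$$\langle\dot w,v\rangle=-\hat\rho\langle w',v'\rangle-\mu_c\langle w,v\rangle-\hat\rho v(1)k_\varpi^\top e+R(v) \tag{11}$$

with the *residual functional*

$$
\begin{aligned}
R(v)={}&-\Delta\hat\rho\big(\langle w',v'\rangle+v(1)k_\varpi^\top e\big)+(\Delta\hat a-\lambda\Delta\hat\rho)\langle w,v\rangle\\
&+\rho\Delta\hat q_1x(1)v(1)+\rho\Delta\hat q_0w(0)\big(\langle k(\cdot,0),v\rangle-v(0)\big).
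\end{aligned}\tag{12}
$$

By (4) and (6),

$$\dot e=Se+S\langle\tilde q,w\rangle+b_yx(z_0)-\langle\dot w,\tilde q\rangle.$$

Evaluate the last term by (11) with $v=\tilde q$, componentwise. Then (7) with $v=w$ leaves

$$\dot e=Fe-R(\tilde q). \tag{13}$$

**Remark 3.** The target system in [4] contains a coefficient $\Delta\tilde a(z)$ and a Volterra term with kernel $\Delta\tilde k$. By (5), the former is the constant $\Delta\hat a-\lambda\Delta\hat\rho$. The latter equals $\Delta\tilde a$ times $k_I(z,\zeta)-k(z,\zeta)-\int_\zeta^zk(z,s)k_I(s,\zeta)\,\mathrm ds$, where $k_I$ is the kernel of $\mathcal T^{-1}$. This expression vanishes because $\mathcal T\mathcal T^{-1}=I$, so the two target systems agree. $\triangleleft$

### 4.3 Closed-loop stability

The following theorem is [4, Th. 11], supplemented by a decay rate.

**Theorem 4 (Nominal closed-loop stability).** *Let $\mu_c>0$, let $F$ be a Hurwitz matrix and let $0<\alpha<\min(\mu_c,-\max\operatorname{Re}\sigma(F))$. There are $\varepsilon_0>0$ and $M\ge1$, depending only on the design and on $\alpha$, such that for $\varepsilon\le\varepsilon_0$ all solutions of the nominal closed-loop system satisfy*

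$$\big(|\varpi(t)|^2+\|x(t)\|^2\big)^{1/2}\le M\exp(-\alpha t)\big(|\varpi(0)|^2+\|x(0)\|^2\big)^{1/2},\qquad t\ge0. \tag{14}$$

**PROOF.** Let $\varepsilon\le\hat\rho$, so that $\rho\le2\hat\rho$, and put $E=(|e|^2+\|w\|_1^2)^{1/2}$. Every term of (12) contains an error as a factor. Hence (1) and $|x(1)|\le\exp(K)\max|w|$ give

$$|R(v)|\le c_1\varepsilon E\|v\|_1,\qquad c_1=1+|\lambda|+\sqrt2|k_\varpi|+8\hat\rho\exp K. \tag{15}$$

Set $m=\min(\hat\rho,\mu_c-\alpha)$ and $\gamma=\frac m2+\hat\rho^2|k_\varpi|^2/m$. Since $F+\alpha I$ is Hurwitz, the equation $(F+\alpha I)^\top P+P(F+\alpha I)=-2\gamma I$ has a unique solution $P$, which is positive definite. Define

$$W=\tfrac12\big(e^\top Pe+\|w\|^2\big).$$

Equation (13) and equation (11) with $v=w$ give

$$\dot W+2\alpha W=-\gamma|e|^2-\hat\rho\|w'\|^2-(\mu_c-\alpha)\|w\|^2-\hat\rho w(1)k_\varpi^\top e+R(w-e^\top P\tilde q).$$

By (1) and Young's inequality,

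$$|\hat\rho w(1)k_\varpi^\top e|\le\tfrac m2\|w\|_1^2+\tfrac{\hat\rho^2|k_\varpi|^2}{m}|e|^2.$$

Moreover, $\|w-e^\top P\tilde q\|_1\le c_2E$ with $c_2=1+|P|\|\tilde q\|_1$. Together with (15) this shows

$$\dot W+2\alpha W\le-\big(\tfrac m2-c_1c_2\varepsilon\big)E^2\le0\qquad\text{for}\quad\varepsilon\le\varepsilon_0=\frac{m}{2c_1c_2}.$$

Note that $\varepsilon_0\le\hat\rho$, as assumed at the start. Since $W$ is continuous at $t=0$, it follows that $W(t)\le\exp(-2\alpha t)W(0)$. The map $(\varpi,x)\mapsto(e,w)$ in (6) and its inverse have norm at most $c_3=(1+\|\tilde q\|)\exp K$. Thus (14) holds with $M=c_3^2\big(\max(1,|P|)\max(1,|P^{-1}|)\big)^{1/2}$. $\Box$

The bound $\varepsilon_0$ can be evaluated without knowing the true parameters. Theorem 4 fixes the design and lets the plant vary. One may instead fix the plant and let the estimates, and with them the gains, vary. This case only requires that the above constants depend continuously on the design, which is checked in the Appendix.

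**Corollary 5 (Varying estimates).** *Fix the nominal plant, the pair $(S,b_y)$ and numbers $\mu_c,\kappa,\delta>0$. There are $\varepsilon_*,\alpha,M>0$ such that (14) holds for every design with $\varepsilon\le\varepsilon_*$, $|k_\varpi|\le\kappa$ and $\max\operatorname{Re}\sigma(F)\le-\delta$.*

This covers the assignment of fixed stable eigenvalues to $F$ whenever $(S,b)$ is controllable for the exact parameters. Indeed, $k_\varpi$ is then a continuous function of the estimates near these parameters.

## 5 Robust output regulation

Now all uncertainties in (2) are admitted, and they need not be small. The unforced closed-loop system is *strongly asymptotically stable* if $|\varpi(t)|+\|x(t)\|\to0$ for all initial values in $\mathbb R^n\times H^2$ that satisfy its boundary conditions. The next theorem is [4, Th. 12].

**Theorem 6 (Robust output regulation).** *In the setting of Section 2, let the unforced closed-loop system be strongly asymptotically stable. Then $\lim_{t\to\infty}e_y(t)=0$ for all initial values of (2)–(4) and all $g_1,\dots,g_4$, $P_d$ and $p_r$.*

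**PROOF.** By Lemma 1 the operator $\chi(\partial_t)$ can be applied to (2)–(4) for $t>0$, including the boundary conditions. These equations are linear and time-invariant, and $\chi(\partial_t)\omega=\chi(\tilde S)\omega=0$. Hence $(\chi(\partial_t)\varpi,\chi(\partial_t)x)$ solves the unforced closed-loop system for $t\ge1$, with values in $\mathbb R^n\times H^2$. In particular, $\chi(\partial_t)\varpi(t)\to0$.

Since $(S,b_y)$ is controllable, there is a $c\in\mathbb R^n$ with $c^\top S^jb_y=0$ for $0\le j<n-1$ and $c^\top S^{n-1}b_y=1$. Repeated use of (4) gives $\partial_t^jc^\top\varpi=c^\top S^j\varpi$ for $j<n$ and $\partial_t^nc^\top\varpi=c^\top S^n\varpi+e_y$. As $\chi$ is monic of degree $n$ and $\chi(S)=0$,

$$e_y=c^\top\chi(\partial_t)\varpi\to0.\qquad\Box$$

**Remark 7.** The last identity also transfers decay rates. If the unforced closed-loop system satisfies (14), then $e_y(t)=O(\exp(-\alpha t))$ as $t\to\infty$. $\triangleleft$

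## 6 Example

This example shows that $\varepsilon_0$ must depend on the design and that the gain bound in Corollary 5 cannot be dropped. Take

$$\rho=1,\quad a=\pi^2,\quad q_0=q_1=0,\quad z_0=\tfrac12,\quad S=0,\quad b_y=\mu_c=1.$$

Let all estimates be exact except for $\hat a=\beta^2$ with $0<\beta<\pi$, so that $\lambda=\beta^2+1$. By Lemma 2, the function $v=\mathcal T[\cos\beta z]$ satisfies $v''=v$, $v(0)=1$ and $v'(0)=0$. Hence $v=\cosh z$, and inserting this in (7) gives

$$b\sinh1=-\cos(\beta/2)\ne0.$$

The choice $k_\varpi=-1/b$ therefore yields $F=-1$.

Nevertheless, $x=\cos\pi z$ together with the constant $\varpi$ for which $u=0$ is a nonzero equilibrium of the nominal closed-loop system, because $x(z_0)=0$. This holds although $\varepsilon=\pi^2-\beta^2$ is arbitrarily small. The reason is that the true plant has a transmission zero at the eigenvalue of the internal model, so that $|k_\varpi|\to\infty$ as $\beta\to\pi$.

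## 7 Concluding remarks

The designed target system dissipates the $H^1$-norm, and in the weak formulation every identification error is a small perturbation in that norm. This is why one estimate suffices. The bound $\varepsilon_0$ is sufficient and has not been optimized. Errors in the eigenvalues of the signal model are excluded from the regulation result, as they are in [4].

## A Proof of Corollary 5

It is first shown that $k$ and $\tilde q$ depend continuously on the estimates. For $\hat q_0=0$, the solution of (5) is the known Bessel kernel (see [9,15])

$$k^0(z,\zeta)=-\frac{\lambda z}2\sum_{j\ge0}\frac{(\lambda(z^2-\zeta^2)/4)^j}{j!\,(j+1)!}.$$

Its derivative $h=k^0_\zeta$ solves the PDE in (5), with $h(z,0)=0$ and $h(z,z)=\lambda^2z^2/8$. For general $\hat q_0$ put

$$k(z,\zeta)=\big(\hat q_0-\tfrac\lambda2z\big)\exp(\hat q_0(\zeta-z))-\int_\zeta^z\exp(\hat q_0(\zeta-s))h(z,s)\,\mathrm ds.$$

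Then $k_\zeta=\hat q_0k+h$, and both boundary conditions in (5) hold. The defect $D=k_{zz}-k_{\zeta\zeta}-\lambda k$ satisfies $D_\zeta=\hat q_0D$ and

$$D(z,z)=-2\tfrac{\mathrm d}{\mathrm dz}\big(\hat q_0k(z,z)+h(z,z)\big)-\lambda k(z,z)=0.$$

Thus $D=0$, and $k$ solves (5). The formula shows that $k$ depends continuously on the estimates in the maximum norm. By the Neumann series, so does $\mathcal T^{-1}$ as an operator on $C[0,1]$.

Let $\phi_0=1$ and $\phi_j=\sqrt2\cos j\pi z$ for $j\ge1$. These functions form an orthogonal basis of $H^1$, and testing (7) with them gives

$$\tilde q=-\sum_{j\ge0}\big(S+(\mu_c+\hat\rho j^2\pi^2)I\big)^{-1}b_y\,\mathcal T^{-1}[\phi_j](z_0)\,\phi_j.$$

The inverses exist because $\sigma(S)$ lies on the imaginary axis. The coefficients are continuous in the estimates and locally uniformly $O(j^{-2})$. Hence the series converges in $H^1$, locally uniformly in the estimates. Its sum is the unique solution of (7) and depends continuously on them. Consequently, $F$ is continuous in the estimates and $k_\varpi$.

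The designs with $\varepsilon\le\rho/2$, $|k_\varpi|\le\kappa$ and $\max\operatorname{Re}\sigma(F)\le-\delta$ therefore form a compact set, which may be assumed nonempty. For $\alpha=\frac12\min(\mu_c,\delta)$, the quantities $P$, $\varepsilon_0$ and $M$ in the proof of Theorem 4 are continuous on this set. The claim follows with the largest value of $M$ and with $\varepsilon_*=\min(\rho/2,\min\varepsilon_0)$. $\Box$
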